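# Folded Arithmetic Sequences and Their Reversals Are the Only Universal Orderings of the Discrete Sine Transform Type-I Even When N Is a Large Primorial

Claude

*Autonomous unpublished manuscript*

***Abstract*—An ordering of transform coefficients is universal if, for every $p$, its first $p$ entries give a measurement matrix with maximum spark. Folded arithmetic sequences (FAS) are known to be universal orderings of the Discrete Sine Transform Type-I even (DST1e) of every order $N-1$. We prove a converse: if $N$ is the product of all primes up to a sufficiently large prime $y$, then every universal ordering is a FAS, read forwards or backwards. If only the first $P\ge 2y^8$ initial segments are assumed universal, the conclusion still holds for the first $\lfloor P/y^2\rfloor$ samples; here $y\sim\log N$. The analogous classification holds for the Discrete Fourier Transform of order $2N$. Consequently, at these lengths, no universal ordering of the DST1e allows uniformly stable sparse recovery from its first $p=o(N)$ samples.**

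***Index Terms*—Compressed sensing, universal sampling pattern, spark, DST, DFT, restricted isometry.**

## I. INTRODUCTION

A set of $p$ rows of a transform matrix is a *universal sampling pattern* if the matrix that they form has maximum spark, that is, if any $p$ of its columns are independent. Such a pattern determines every signal with at most $p/2$ nonzero entries.

Domínguez-Jiménez [1] introduced folded arithmetic sequences (FAS) and proved that they are universal for the Discrete Sine Transform Type-I even (DST1e), following related work on cosine transforms [2], [3]. The construction works at every signal length. It is also nested, so the acquisition may stop after any number of samples. It is natural to ask whether there are other schemes with these two properties, and in particular better conditioned ones.

Most of the existing theory concerns the Discrete Fourier Transform (DFT). At prime orders every pattern is universal, by Chebotarëv's theorem. At prime-power orders, the universal patterns are those that are evenly distributed modulo each divisor [4], [5]. This condition is necessary at every order, but it is not sufficient in general [5]. At other orders, particular non-arithmetic patterns have been studied through vanishing sums of roots of unity and by computation [6], [7]. We know of no earlier result showing that the arithmetic construction is the only nested one at infinitely many lengths.

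Here we prove such a result. Let $N$ be the product of the primes up to a sufficiently large prime $y$. We show that every ordering of the DST1e of order $N-1$ whose initial segments are all universal is a FAS or a reversed FAS. We also treat partial orderings of length at least $2y^8$, and the DFT of order $2N$. Hence any construction of universal orderings that works at all lengths must reproduce that of [1], up to reversal, infinitely often. Nesting is essential in our proofs, and isolated patterns are not classified.

Section II derives necessary conditions for universality. Section III states and proves the classification. Section IV gives its consequences for stability, and Section V concludes.

## II. SAMPLING SCHEMES AND RESIDUE CLASSES

The DST1e matrix of order $N-1$ has entries $\sin(\pi kn/N)$, $1\le k,n\le N-1$. A *universal scheme* of length $P$ is a list of distinct row indices $k_1,\dots,k_P$ such that $\{k_1,\dots,k_p\}$ is universal for every $p\le P$. A *universal ordering* is a universal scheme that lists all the rows. We use the same terms for the DFT.

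For $d$ coprime to $2N$, the FAS of difference $d$ takes $k_m$ to be the distance from $dm$ to the nearest multiple of $2N$. It is a universal ordering [1]. Its reversal is $k_{N-m}=N-k_m$. This is universal too, because replacing each $k$ by $N-k$ only changes the signs of some columns.

### A. Example

Other universal orderings can exist. For $N=8$, consider $1,2,5,4,3,6,7$. Each set $\{0,\pm k_1,\dots,\pm k_p\}$ is evenly distributed modulo $2$, $4$, $8$ and $16$, so it is universal for the DFT of order $16$ [4], [5]. Applying this to odd vectors shows that the ordering is universal for the DST1e. It is neither a FAS nor a reversed FAS. Thus a uniqueness theorem needs a hypothesis on $N$.

### B. Admissible sequences

We write $\mu_M$ for the group of $M$-th roots of unity and $[a,b]$ for an interval of integers. A set $T\subseteq\mu_M$ is *real* if it is closed under conjugation. Let $V_T$ be the span of the functions $x\mapsto\omega^x$, $\omega\in T$, viewed on $\mathbb Z_M$ or on $\mathbb Z$. A linear map has *maximal rank* if it is injective or surjective.

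We consider two types of sequences $x_1,x_2,\dots$ of distinct elements of $\mathbb Z_M$.

- **Type R.** For every $t$ and every real $T$, the restriction map from $V_T$ to the functions on $\{x_1,\dots,x_t\}$ has maximal rank. Universal DFT schemes are of this type.
- **Type S.** Here $M=2N$ with $N\equiv2\pmod 4$. The sequence is an initial segment of $c,k_1,-k_1,\dots,k_P,-k_P$, where $c\in\{0,N\}$ and the $k_m$ are, up to sign, the indices of a universal DST1e scheme.

For real $T$, the odd functions in $V_T$ are spanned by columns of the DST1e. Hence, in type S, their restriction to the odd functions on $\{\pm k_1,\dots,\pm k_p\}$ has maximal rank.

A sequence of type S is *centred* if $c\not\equiv k_2\pmod4$. A sequence is *admissible* if it is of type R, or of type S and centred. Admissibility is preserved under multiplication by a unit. It is also preserved by every translation in type R, and by translation by $N$ in type S.

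Part (ii) of the next lemma adapts the distribution condition of [4], [5] to real sets of columns.

**Lemma 1:** *Let $X$ be of type R or S in $\mathbb Z_M$, and let $g\mid M$.*

*(i) Take the terms congruent to $a$ modulo $g$, and map them to $\mathbb Z_{M/g}$ by $x\mapsto(x-a)/g$. The result is of type R if $X$ is of type R, or if $2a\not\equiv0\pmod g$. It is of type S if $X$ is of type S, $g$ is odd and $a=0$.*

*(ii) In type S, assume $g\mid N$. Every initial segment is balanced modulo $g$: the numbers of its terms in any two residue classes differ by at most one.*

*(iii) If $4\mid g$, the first $g-1$ terms, reduced modulo $g$, form a sequence of the same type as $X$.*

*(iv) In type S with $M=60$, the elements $\pm k_1,\dots,\pm k_{12}$ meet each class modulo $12$ exactly twice.*

*Proof:* Let $T'\subseteq\mu_{M/g}$ be real, of size $\tau$, and put $T=\{\omega:\omega^g\in T'\}$. A function $f$ belongs to $V_T$ if and only if $z\mapsto f(a+gz)$ belongs to $V_{T'}$ for every $a$. The restriction map is therefore a direct sum. It has one block for each class $a$ in type R, and one for each pair $\{a,-a\}$ in type S. If $a\not\equiv-a$, oddness imposes no condition on the values in class $a$. Maximal rank means that all blocks are injective or all are surjective. This proves (i).

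Let $\nu_a$ count the terms of an initial segment in class $a$, and suppose that $\nu_a<\tau<\nu_b$. In type R, block $a$ is not injective and block $b$ is not surjective, which is impossible.

In type S, first take a segment of odd length. Let $\varepsilon_\pm$ equal $1$ if $\pm1\in T'$, and $0$ otherwise. Block $0$ maps dimension $(\tau-\varepsilon_+-\varepsilon_-)/2$ to dimension $(\nu_0-1)/2$. For even $g$, block $g/2$ maps dimension $(\tau-\varepsilon_++\varepsilon_-)/2$ to dimension $\nu_{g/2}/2$. So each block compares its count $\nu$ with a threshold $v$, where
$$v_0=\tau+1-\varepsilon_+-\varepsilon_-,\qquad v_{g/2}=\tau-\varepsilon_++\varepsilon_-,$$
and all other thresholds equal $\tau$. At most one threshold differs from $\tau$. Since $M/g$ is even, we can choose $T'$ to make it either $\tau+1$ or $\tau-1$. We may thus arrange $v_a\ge\tau\ge v_b$, and the same contradiction follows.

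Next, suppose that adding $k$ unbalances such a symmetric segment. Then neither $k$ nor $-k$ lies in a class of minimum size, so adding both also unbalances it. This completes (ii).

For (iii), surjectivity for $T=\mu_g$ shows that the reduced terms are distinct and, in type S, that $k_m\not\equiv0,g/2$. The rank conditions are inherited from the real subsets of $\mu_g$.

For (iv), take $g=12$ and let $T'$ be a conjugate pair in $\mu_5$. The blocks have source dimensions $1,2,2,2,2,2,1$. These add up to $12$, so every block is bijective. $\square$

By (ii), $k_2$ is even. Hence exactly one choice of $c$ centres a sequence of type S.

### C. Charts

For a prime $y\ge3$, put
$$M_y=2\prod_{r\le y,\ r\text{ prime}}r,$$
so that $M_3=12$, $M_5=60$ and $M_7=420$. In the rest of this section, $M=M_y$.

A *scrambling* is a map $\sigma:\mathbb Z\to\mathbb Z_M$ such that, for every $q\mid M$,
$$\sigma(a)\equiv\sigma(b)\pmod q\iff a\equiv b\pmod q .$$
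It amounts to a permutation of $\mathbb Z_r$ for each odd prime $r\le y$, and a permutation of $\mathbb Z_4$ that respects congruence modulo $2$. Every scrambling is affine modulo $12$.

A *chart* of a sequence consists of a scrambling $\sigma$ and integers $a_t$, called *positions*, such that $x_t=\sigma(a_t)$ and $I_t=\{a_1,\dots,a_t\}$ is an interval for every $t$. The chart is *affine* if $\sigma$ is affine.

In type S we always take $a_1=0$. The terms $k_m$ and $-k_m$ have equal parity, so their positions are not adjacent. By induction, these positions are $m$ and $-m$, in some order. An affine chart thus gives $k_m=\pm(c+dm)$ with $d$ a unit. This is a FAS if $c=0$, and a reversed FAS if $c=N$.

**Lemma 2:** *Let an admissible sequence have a chart. Let $r\le y$ be an odd prime, $gq\mid M/r$ and $q\ge2$. Suppose that, for some $t$,
$$I_t\cap(a+g\mathbb Z)=\{a,a+g,\dots,a+(q+1)g\}.$$
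In type S, suppose also that $g$ is odd and $g\nmid a$. Then*
$$\sigma(a)+\sigma(a+gq)\not\equiv\sigma(a+g)+\sigma(a+g+gq)\pmod r. \tag{1}$$

*Proof:* By Lemma 1(i), these positions give the elements $z_0,\dots,z_{q+1}$ of a type R sequence in $\mathbb Z_{M/g}$, numbered by position. Let $\eta=e^{2\pi i/r}$ and $T=\mu_q\cup\{\eta,\bar\eta\}$. The functionals $\lambda_j(f)=f(z_j)-f(z_{j+q})$, $j=0,1$, vanish on $V_{\mu_q}$. They also satisfy
$$\lambda_j(\eta^{-z})=-\eta^{-z_j-z_{j+q}}\lambda_j(\eta^z).$$
If (1) fails, the factor on the right does not depend on $j$. Then a nontrivial combination of $\lambda_0$ and $\lambda_1$ vanishes on $V_T$. This contradicts maximal rank, because $|T|=q+2$. $\square$

Call $T\subseteq\mu_M$ *$n$-flat* if it is real, contains at most one of $\pm1$, and satisfies $\sum_{\omega\in T}\omega^e=0$ for $1\le e\le n$. The next lemma uses the link between missing rows and vanishing sums, as in [6].

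**Lemma 3:** *Let an admissible sequence satisfy $x_j=\sigma(a_j)$ for $j\le t+1$, where $\sigma$ is a scrambling and $t$ is odd in type S. Suppose that $I_t$ is an interval, and that exactly $n\ge1$ integers lie between $I_t$ and $a_{t+1}$. Then no $n$-flat set $T$ satisfies both $t<|T|\le t+n$ and $V_T\circ\sigma\subseteq V_T$.*

*Proof:* For such a set $T$, Newton's identities give
$$z^{t+n-|T|}\prod_{\omega\in T}(z-\omega)=z^{t+n}+(\text{terms of degree}<t).$$
Hence a function in $V_T$ that vanishes on $[0,t-1]$ also vanishes at $t+n$. The space $V_T$ is invariant under translations, reflection and composition with $\sigma$. So every $f\in V_T$ that vanishes at $x_1,\dots,x_t$ vanishes at $x_{t+1}$, and the restriction map that includes $x_{t+1}$ is not surjective.

In type R, this contradicts $\dim V_T\ge t+1$. In type S, write $t=2m+1$. The odd part of $V_T$ has dimension $\lfloor|T|/2\rfloor\ge m+1$, which gives the same contradiction. $\square$

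## III. UNIQUENESS OF THE FOLDED ARITHMETIC SEQUENCE

**Theorem 1:** *There is an absolute constant $y_0$ with the following property. Let $y\ge y_0$ be prime, let $N$ be the product of the primes up to $y$, and consider the DST1e of order $N-1$.*

*(a) The universal orderings are exactly the FAS with difference coprime to $2N$ and their reversals.*

*(b) In a universal scheme of length $P\ge2y^8$, the first $\lfloor P/y^2\rfloor$ indices are those of such a FAS or reversed FAS.*

**Theorem 2:** *For the same $N$, an ordering of the DFT of order $2N$ is universal if and only if all its initial segments are arithmetic progressions in $\mathbb Z_{2N}$ with one common difference coprime to $2N$. In a universal scheme of length $P\ge2y^8$, the first $\lfloor P/y^2\rfloor$ initial segments have this form.*

We first construct charts by adding one prime at a time. We then prove that long charts are affine.

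### A. Three auxiliary results

**Lemma 4:** *Every admissible sequence in $\mathbb Z_{12}$ has a chart.*

*Proof:* In type R, balance modulo $2$ and $3$ makes $x_2-x_1$ a unit. We may therefore normalize the first two terms to $0,1$. Suppose that the first $t\ge2$ terms form $[0,t-1]$, after a translation. Balance modulo $2$, $3$, $4$ and $6$ forces the next term to be $t$ or $-1$, except that $t+1$ and $-2$ remain possible for $t=4,6$. Lemma 3 excludes these, using $\mu_3\cup\{\pm i\}$ for $t=4$ and its complement in $\mu_{12}$ for $t=6$.

In type S, take $c=0$. Balance modulo $2$ and $3$ gives $k_m\equiv\pm m\pmod6$. Multiplying by a unit gives $k_1=1$, and centring gives $k_2=\pm2$. Distinctness then gives $k_m=\pm m$ for $m=3,4,5$. $\square$

Let $\Pi_q$ be the set of primitive $q$-th roots of unity. For $M=M_\ell$ with $\ell\ge5$, call $T\subseteq\mu_M$ *stable* if it is a union of sets $\alpha\Pi_q$ with $\alpha\in\mu_{60}$ and $q\mid M/60$. For a prime $r$, the space $V_{\Pi_r}$ consists of the functions on $\mathbb Z_r$ with mean zero, so it is invariant under permutations. Taking tensor products, we see that $V_T\circ\sigma\subseteq V_T$ whenever $T$ is stable and $\sigma(a)\equiv a\pmod{60}$.

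**Lemma 5:** *Let $M=M_\ell$ with $\ell\ge5$, let $1\le n<\ell$, and let $\max(12,M/(2\ell))\le t<M/2$. There is a stable $n$-flat set $T$ with $t<|T|\le t+n$.*

*Proof:* If $t+n\ge M/2$, take $T=i\mu_{M/2}$. Assume from now on that $t+n<M/2$.

Let $h$ be twice an odd prime below $\ell$. Let $A\subseteq\mu_{M/(2\ell)}$ and $E\subseteq\mu_{M/(2h)}$ be stable and real, with at most one of $\pm1$ in $A$. The set
$$T=A\mu_\ell\ \cup\ i\mu_hE \tag{2}$$
is a disjoint union of cosets of $\mu_\ell$ and $\mu_h$, because $i\notin\mu_{M/2}$. It is stable, has size $\ell|A|+h|E|$, and is $n$-flat for $n<\min(\ell,h)$.

We need to know which sizes are available. Suppose that $15\mid m\mid M/2$, and that at most one prime in $[7,\ell]$ fails to divide $m$. Then $\mu_m$ has stable real subsets of every size below $m$ that contain at most one of $\pm1$. This is clear for $m=15$ and $m=30$. Add the remaining primes $r$ in increasing order. At each step $r-1\le m$, by Bertrand's postulate. The sets $B\cup B'\Pi_r$, with $B,B'\subseteq\mu_m$, $|B|<m$ and $|B'|\le m$, then give every size below $mr$.

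*Case $\ell\ge11$.* Let $\ell'$ be the preceding prime and $h=2\ell'>\ell$. Choose $0\le v<\ell$ with $hv\equiv t+1\pmod\ell$. Since $hv<4\ell'^2\le M/(2\ell)\le t$, Eq. (2) with $|E|=v$ attains size $t+1$.

*Case $\ell=7$.* Here $t\ge30$. For $n\le5$, take $h=6$ and write $t+1=7u+6v$ with $u\ge0$ and $0\le v\le6$. Use a real subset of $\mu_5$, or $\Pi_7$, as $E$. For $n=6$, take $h=10$ and $|E|\le1$. One of the sizes $7u$, $7u+10$ lies in $[t+1,t+6]$.

*Case $\ell=5$.* With $h=6$ we obtain all sizes $5u+6v$, $0\le u,v\le5$. These include every integer in $[13,29]$ except $13$, $14$ and $19$. It remains to find a $2$-flat set of size $13$ and $1$-flat sets of sizes $14$ and $19$. The first is $\mu_3\cup\{\pm i\}\mu_5$. For the others, add $\{\pm i\}$ to the sets (2) of sizes $12$ and $17$, in which $E$ is a conjugate pair. $\square$

Given a prime $\ell$, we call the residue classes modulo $\ell$ *colours*. By balance, each colour occurs exactly $s$ times among the first $s\ell$ terms. When positions are given, the *span* of a colour is the distance between the positions of its first two terms.

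**Lemma 6:** *Let $5\le\ell\le y$, and let the first $2\ell$ terms of an admissible sequence in $\mathbb Z_{M_y}$ have a chart modulo $M_\ell/\ell$.*

*(i) At most two colours have span $1$. If none does, all spans equal $\ell$.*

*(ii) Suppose that the chart covers $3\ell$ terms, and that every colour of span $1$ has its first three terms at consecutive positions. Then all spans equal $\ell$.*

*Proof:* For each prime $r<\ell$, balance modulo $r\ell$ shows that no span is divisible by $r$. So every span is $1$ or at least $\ell$.

The colours match $I_\ell$ with $I_{2\ell}\setminus I_\ell$. A span equal to $1$ can occur only at an end of $I_\ell$. The sum of the spans is largest when the points to the left of $I_\ell$ are matched with the largest points of $I_\ell$. The matching in which every span is $\ell$ has this property, so the sum is at most $\ell^2$. This proves (i).

For (ii), suppose by symmetry that a colour starts at $b,b+1$, where $b=\max I_\ell$. Its third position is $b+2$, which therefore lies outside $I_{2\ell}$. Thus $I_{2\ell}$ has exactly one point to the right of $I_\ell$. The other colours have mean span $\ell-1$, so one of them has span $1$, at the left end. The same argument leaves exactly one point on the left. Hence $\ell=2$, a contradiction. $\square$

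### B. Existence of charts

**Proposition 1:** *Let $\ell\ge5$ be prime and $M=M_\ell$. Every admissible sequence of length $M/2$ in $\mathbb Z_M$ has a chart that is affine modulo $60$.*

*Proof:* We use induction on $\ell$. Put $Q=M/\ell$. By Lemma 1(iii) and induction, the first $Q/2$ terms have a chart $(\sigma,a_t)$ modulo $Q$. For $\ell=5$, we use Lemma 4 on the first $11$ terms instead. After an affine change, $\sigma(a)\equiv a$ modulo $60$, or modulo $12$ if $\ell=5$.

By Lemma 1(i), each colour, reduced modulo $Q$, also has a chart. We call its positions *labels*. In type S this requires colour $0$, namely $c,\pm k_\ell,\pm k_{2\ell},\dots$, to be centred. For $\ell\ge7$ it is centred, because $4\ell\le Q/2$ and $k_{2\ell}$ has position $\pm2\ell\equiv2\pmod4$. For $\ell=5$ we verify this below.

Call a colour *linear up to $s$* if, on its first $s$ terms, position is an affine function of label.

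**Step 1.** *Every colour is linear up to some $s_0\ge2$, with slope $\pm\ell$, where $s_0\ge r$ for all primes $7\le r<\ell$.*

*Case $\ell=5$.* In type S, temporarily replace $c$ by the value $c'$ that centres colour $0$. The first five terms of each colour form a progression modulo $12$ of difference $\pm1$ or $\pm5$. Let $j$ colours have difference $\pm1$. By Lemma 6(i), and allowing for the replacement, $j\le3$.

Let $\zeta=e^{2\pi i/12}$. By Lemma 1(ii) or (iv), the sum of $\zeta^x$ over the first $25$ terms has modulus $1$. Summing by colours gives
$$\left|(2+\sqrt3)\,U+(2-\sqrt3)\,U'\right|=1, \tag{3}$$
where $U$ and $U'$ are sums of $j$ and $5-j$ elements of $\mu_{12}$.

- For $j=1$, Eq. (3) fails because $2+\sqrt3>1+4(2-\sqrt3)$.
- For $j=2$ and $U=0$, it fails because $3(2-\sqrt3)<1$.
- For $j=2$ and $U\ne0$, we have $|U|\ge2\sin(\pi/12)$. Then $(2+\sqrt3)|U|>1.9>1+3(2-\sqrt3)$, so it fails again.

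Replacing $\zeta$ by $\zeta^5$ exchanges the two weights, which excludes $j=3$. Hence $j=0$. In type S this forces $c'=c$, since otherwise $k_5-c'\equiv\pm5+6\equiv\mp1\pmod{12}$. No span is $1$, so all spans equal $5$. Take $s_0=2$.

In the remaining cases we use two facts about each colour. Its positions are affine in its labels modulo $60$. Also, for each prime $r<\ell$, two of its positions are congruent modulo $r$ exactly when their labels are.

*Case $\ell=7,11,13$.* In a colour of span $1$, the third position differs from its affine prediction by a multiple of $60$ of size at most $3\ell$. So they agree, and Lemma 6(ii) makes all spans equal to $\ell$. For $\ell=7$, take $s_0=2$.

For $\ell=11,13$, suppose that a colour is linear up to $s$, where $2\le s\le10$. Translate and reflect so that its first $s$ positions are $0,\ell,\dots,(s-1)\ell$ and the predicted next position is $s\ell$. The actual position $b$ lies in $I_{(s+1)\ell}$, so
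$$-2\ell<b<(s+1)\ell,\qquad b\equiv s\ell\pmod{60}.$$

If $s\le5$ and $b\ne s\ell$, then $b=s\ell-60$ and $s\ge3$. Since $60\equiv11\equiv3\cdot13\pmod7$, the position $b$ is congruent modulo $7$ to an earlier one. This is impossible for at most six consecutive labels.

If $s\ge6$, the labels force $b\equiv s\ell\pmod7$. Then $420\mid b-s\ell$, so $b=s\ell$. We may take $s_0=11$.

*Case $\ell\ge17$.* We use a growth argument of the kind familiar for congruence-preserving functions [8]. Let $r_1>r_2>r_3\ge7$ be the three primes preceding $\ell$, and let $s_0=r_1+r_2+r_3$. Bertrand's postulate gives $s_0<7r_3$ and $\ell<4r_2$. Hence $s_0\ell<28r_2r_3\le Q/2$.

Let $a(j)$ be the position of label $j$, for the first $s_0$ terms of a colour. For two distinct primes $r,r'$ among the three, the integer
$$a(j+r+r')-a(j+r)-a(j+r')+a(j)$$
is divisible by $60rr'$. Its absolute value is below $2s_0\ell<56r_2r_3$, so it is zero.

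The Fine–Wilf theorem [9] says that a sequence with coprime periods $u,v$ and length at least $u+v-1$ is constant. If $r''$ is the third prime, the sequence $a(j+r)-a(j)$ has length $r'+r''$ and periods $r',r''$. It is therefore constant. Consequently $a(j+1)-a(j)$ has all three periods, and is constant as well. The colour is linear up to $s_0$, and Lemma 6(ii) gives slope $\pm\ell$.

**Step 2.** *Positions for all terms.*

Let $\rho$ be the scrambling of a colour, and let $j\mapsto f\pm\ell j$ be the affine function from Step 1. The identity
$$\rho(j)=\sigma(f\pm\ell j)$$
holds in $\mathbb Z_Q$ for $s_0$ consecutive labels. Both sides are affine modulo $\gcd(60,Q)$. Modulo each prime $7\le r<\ell$, both have period $r\le s_0$. So the identity holds for all $j$.

Extend $\sigma$ to $\mathbb Z_M$ by repeating the colours on $I_\ell$ with period $\ell$. Give the term of label $j$ the position $f\pm\ell j$. We then have $x_t=\sigma(a_t)$ for all $t\le M/2$, and the first $2\ell$ positions are unchanged. Each later position is at distance $\ell$ from an earlier one.

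**Step 3.** *Every $I_t$ is an interval.*

Suppose that this holds up to some $t$, with $2\ell\le t<M/2$. Let $n$ be the number of integers between $I_t$ and $a_{t+1}$. Then $n<\ell$, and we must show that $n=0$.

In type S, we have $\sigma(-a)=-\sigma(a)$ for $|a|<\ell$, and hence for all $a$. If $t$ is even, then $x_{t+1}=-x_t$, so $a_{t+1}=-a_t$ and $n=0$. We may thus assume that $t$ is odd in type S.

Let $\ell\ge7$. For $t<Q/2$, the new and original positions of $x_{t+1}$ are congruent modulo $Q$. Inductively the earlier positions agree, so these two differ by at most $t+\ell<Q$. They are equal, and $n=0$. For $t\ge Q/2$, Lemmas 3 and 5 give $n=0$.

Let $\ell=5$. For $t=10$, apply Lemma 3 to $T=\mu_5\cup i\mu_6$. Its space $V_T$ is preserved by every scrambling that is the identity modulo $12$. For $t=11$, balance modulo $6$ gives $n=0$. So the first $12$ terms have a chart.

We now show that $\sigma$ is affine modulo $5$. The $100$ non-affine permutations of $\mathbb Z_5$ are exactly the maps $\alpha(a-\gamma)^3+\beta$ with $\alpha\ne0$. For such a map,
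$$\Delta(a)=\sigma(a)+\sigma(a+1)-\sigma(a+2)-\sigma(a+3)$$
vanishes modulo $5$ at $a=\gamma+3$ and $a=\gamma+4$.

In type R, translate so that $I_{12}=[0,11]$ and $I_{10}=[e,e+9]$, with $e\in\{0,1,2\}$. Lemma 2 with $(g,q)=(3,2)$ shows that $\Delta$ is nonzero at $3,4,0$. With $(g,q)=(2,3)$, it shows that $\Delta$ is nonzero at $e,e+1$. At most one zero remains, a contradiction.

In type S, $\sigma$ is odd, so $\gamma=0$. Lemma 2 for the class $\{-5,-2,1,4\}\subset I_{11}$ gives $\Delta(3)\ne0$, again a contradiction.

We can therefore normalize $\sigma$ to the identity modulo $60$. Lemmas 3 and 5 then handle all $t\ge12$. $\square$

### C. Long charts are affine

To apply Lemma 2 at every prime, we need small divisors of $M_y$ in prescribed residue classes.

**Lemma 7:** *Let $y$ be sufficiently large. Let $r\le y$ be an odd prime, $w\not\equiv0\pmod r$, and $1\le F\le y^3$ an integer. There is an odd squarefree integer $q$, coprime to $F$ and with no prime factor above $y$, such that $2y<q\le y^3$ and $q\equiv w\pmod r$.*

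*Proof:* Put $z=(\log y)^{1/2}$. Let $D$ be the product of $rF$ and all primes up to $z$, so that $D\le y^5$. Let $B$ be the set of integers in $(y/2,y]$ that are coprime to $D$. The number $D$ has $y^{o(1)}$ divisors, and $\varphi(D)/D\gg1/\log\log y$. Möbius inversion therefore gives $|B|\gg y/\log\log y$.

For a nonprincipal character $\chi$ modulo $r$, the Pólya–Vinogradov inequality bounds its sum over any interval by $O(\sqrt r\log r)$ [10]. The same inversion then bounds $W(\chi)=\sum_{b\in B}\chi(b)$ by $y^{1/2+o(1)}$. Each class modulo $r$ contains at most $2y/r$ elements of $B$, so
$$\frac1{r-1}\sum_\chi|W(\chi)|^2\le\frac{2y|B|}r .$$
By orthogonality, the number of triples in $B^3$ with product congruent to $w$ is
$$\frac{|B|^3}{r-1}+O\!\left(\frac{y^{5/2+o(1)}}r\right)\gg\frac{y^3}{r(\log\log y)^3}. \tag{4}$$

If the product of a triple is not squarefree, some prime above $z$ divides two of its entries, or its square divides one entry. This leaves $O(y^2/z)$ choices for a suitable pair of entries, and at most $2y/r$ for the third. The total $O(y^3/(rz))$ is smaller than (4) for large $y$. Take $q$ to be the product of a remaining triple. $\square$

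We also use the Rédei–Megyesi theorem [11]: if $r$ is an odd prime and $f:\mathbb Z_r\to\mathbb Z_r$ is not affine, then the slopes $(f(a)-f(b))/(a-b)$, $a\neq b$, take at least $(r+3)/2$ values.

**Proposition 2:** *For sufficiently large $y$, every chart of an admissible sequence of length at least $2y^6$ in $\mathbb Z_{M_y}$ is affine.*

*Proof:* Fix a prime $5\le r\le y$, and regard $\sigma$ as a permutation of $\mathbb Z_r$. Let $u,v\in\mathbb Z_r$ be nonzero. Two applications of Lemma 7 give odd integers $g,q\in(2y,y^3]$ with
$$gq\mid M_y/r,\qquad g\equiv u,\qquad gq\equiv v\pmod r.$$

Take $t=g(q+2)\le2y^6$. Every class modulo $g$ has $q+2$ points in $I_t$, and the first points of these classes are $g$ consecutive integers. Since $g>2r$, they cover $\mathbb Z_r$ even after the multiple of $g$ is removed. Lemma 2 gives
$$\sigma(a)+\sigma(a+v)\ne\sigma(a+u)+\sigma(a+u+v)\qquad(a\in\mathbb Z_r).$$
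As $u\ne0$ is arbitrary, $a\mapsto\sigma(a)+\sigma(a+v)$ is a permutation. This also holds for $v=0$.

Let $\eta=e^{2\pi i/r}$. For every $\xi\in\mathbb Z_r$ we obtain
$$0=\sum_v\eta^{\xi v}\sum_a\eta^{\sigma(a)+\sigma(a+v)}
=\Big(\sum_a\eta^{\sigma(a)-\xi a}\Big)\Big(\sum_b\eta^{\sigma(b)+\xi b}\Big).$$
A sum of $r$ elements of $\mu_r$ vanishes only if they are all distinct. So one of the maps $\sigma(a)\mp\xi a$ is injective, and at least one of $\xi,-\xi$ is not a slope of $\sigma$. Thus $\sigma$ has at most $(r-1)/2$ slopes, and it is affine modulo $r$. It is also affine modulo $12$, so the Chinese remainder theorem completes the proof. $\square$

### D. Proof of Theorems 1 and 2

Put $M=M_y=2N$. A universal scheme for either transform gives an admissible sequence.

*Complete orderings.* The listed orderings are universal, by [1] for the DST1e and by Vandermonde's determinant for the DFT. Conversely, take a universal ordering. By Propositions 1 and 2, the first $N$ terms of its admissible sequence have an affine chart. We normalize this chart to the identity.

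Both transform matrices are multiples of unitary matrices. By Jacobi's identity, a minor vanishes exactly when its complementary minor does. Hence the reversed ordering is universal, and its first half also has an affine chart, say $a\mapsto c'+d'a$ with $|d'|<N$.

For the DFT, the second half is an interval of length $N$ which is also a progression of difference $d'$. Such an interval has $N-|d'|$ pairs at difference $d'$, so $d'=\pm1$. Every later initial segment is thus the complement of an interval in $\mathbb Z_M$, as required.

For the DST1e, we have $k_m=\pm m$ and $k_{N-m}=\pm(c'+d'm)$ for $m\le N/2$. All terms $c'+d'm$ with $0<|m|\le N/2$ therefore lie in $[N/2,3N/2]$. They provide at least $N-2$ pairs at difference $d'$, while this interval has $N+1-|d'|$ such pairs. So $|d'|\le3$. Since $d'$ is a unit, $d'=\pm1$, and then $c'=N$. Hence $k_m=\pm m$ for all $m$. Undoing the normalization gives a FAS or a reversed FAS.

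*Partial schemes.* Let the admissible sequence have length $n\ge2y^8$, where $n=P$ for the DFT and $n=2P+1$ for the DST1e. Let $z$ be the largest prime with $yM_z/2\le n$, and put $L=M_z/2$. Then $z<y$, and maximality gives $L>n/y^2\ge2y^6$. In particular, $z$ is large when $y$ is large. By Lemma 1(iii) and Propositions 1 and 2, the first $L$ terms have an affine chart modulo $M_z=2L$.

We add the primes $\ell\in(z,y]$ in increasing order, keeping the same positions. Each colour modulo $\ell$ has at least $L$ terms and is admissible. In type S, colour $0$ is centred as in Proposition 1, because $4\ell\le L$. Hence the first $L$ terms of each colour also have an affine chart modulo $2L$.

Within $I_L$, the positions of a colour are therefore affine in its labels modulo $2L$. Their second differences have absolute value below $2L$, so they vanish. Lemma 6(ii) shows that the slope is $\pm\ell$. The colours on $I_L$ are thus periodic, and the chart extends to the modulus $M_\ell$.

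At the end we have a chart of length $L$ modulo $M_y$, which is affine by Proposition 2. It covers $L>P/y^2$ indices of the DFT, or $L/2>P/y^2$ indices of the DST1e. $\square$

## IV. CONSEQUENCES FOR STABLE RECOVERY

Let $\mathbf A$ consist of the first $p$ rows selected by a DST1e scheme, multiplied by $\sqrt{2/p}$. For randomly chosen rows, $\mathbf A$ is with high probability a near-isometry on $s$-sparse vectors once $p\ge Cs\log^4N$ [12]. Universal schemes behave very differently at the lengths of Theorem 1.

**Corollary:** *Let $N$ be as in Theorem 1. Consider a universal ordering, or a universal scheme of length $P\ge2y^8$ with $p\le P/y^2$. For every $2\le s\le N-1$, there is an $s$-sparse vector $\mathbf x\ne0$ such that*
$$\|\mathbf A\mathbf x\|_2\le\sqrt2\,\left(\frac{\pi p}N\right)^{s-1}\|\mathbf x\|_2. \tag{5}$$

*Proof:* By Theorem 1, the rows come from a FAS or a reversed FAS. Multiplication by $d$, followed by folding, permutes the column indices. Up to this permutation and the signs of rows and columns, $\mathbf A$ is therefore the matrix of the rows $1,\dots,p$.

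Place the coefficients of $(1-z)^{s-1}$ on any $s$ consecutive columns of that matrix. The $m$-th measurement has modulus at most
$$\sqrt{2/p}\;|1-e^{i\pi m/N}|^{s-1}\le\sqrt{2/p}\;(\pi p/N)^{s-1}.$$
Since $\|\mathbf x\|_2\ge1$, Eq. (5) follows. $\square$

*Remark 1:* For $p=o(N)$, the restricted isometry property fails already at order $2$. For $p\le N/4$, the worst-case noise amplification grows at least exponentially with $s$. No choice of $d$, and no other universal ordering, avoids this.

*Remark 2:* The obstruction depends on the arithmetic of the length. For a DFT of prime order every ordering is universal, so a random ordering combines universality with the guarantee of [12].

## V. CONCLUSIONS

We have determined all universal orderings of the DST1e of order $N-1$ and of the DFT of order $2N$, when $N$ is a sufficiently large primorial. For the DST1e they are the folded arithmetic sequences and their reversals. It follows that no family of orderings can be universal at all lengths and also uniformly stable under strong compression.

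The threshold $y_0$ is effective, but we have not computed it. Two questions remain open. One is to determine all lengths at which this uniqueness holds. The other is whether, at primorial lengths, a single universal pattern of intermediate size must already be a FAS or a reversed FAS.
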